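\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rt}{\mathrm{root}}

\begin{document}
\title{The Complexity of Bayesian Persuasion in Sequential Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the sequential trials of Su, Subramanian and Schoenebeck, a sender persuades a receiver through a tree of binary-outcome experiments. She designs some of them, the others are determined exogenously, and ties are broken in her favor. For two states and two actions, those authors give a dynamic program over a continuum of beliefs, with no bound on its running time.
We show that with two states and arbitrary utilities the problem can be solved exactly in time polynomial in the input, which lists the whole tree. For a balanced tree with $n$ leaves and a fixed number of actions, $O(n\log^2 n)$ arithmetic operations give the optimal utility at all priors at once. For the utilities of the original model, we also replace its sufficient condition for equivalence with classical Bayesian persuasion by a necessary and sufficient one.
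We then consider more states. With three states the problem is NP-hard for two actions, and for three actions it has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$. Nevertheless, for every fixed number of states and nonnegative sender utilities, there is a polynomial-time approximation scheme against a receiver who best responds exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the Bayesian persuasion model of Kamenica and Gentzkow \cite{KG}, a sender commits to an experiment about an unknown state, and a receiver acts after seeing its outcome. If every experiment is allowed and the states and actions are listed explicitly, one linear program finds the best experiment (see \cite{DX}). A sender who must pass other parties' tests has less freedom. Su, Subramanian and Schoenebeck \cite{SSS} model her problem as a \emph{sequential trial}: a tree in which each outcome selects the next experiment, and in which experiments at arbitrary positions are fixed in advance.

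\begin{example}[Motivating example -- Certifying a medical device]
A manufacturer alternates studies of its own design with tests prescribed by a regulator, and each result decides what is run next. At the end, the regulator approves the device, restricts its use, or rejects it. A study changes both the regulator's belief and the tests that the device will face, so all studies must be planned together. The device may be simply sound or defective, or it may come in several grades of quality.
\end{example}

The analysis in \cite{SSS} covers two states, a receiver who guesses the state, and a sender who always wants the same guess. It solves two-phase trials explicitly. For multi-phase trials, its main result is a backward iteration that attaches to each node a curve on the interval of beliefs \cite[Algorithm~1]{SSS}. At a sender-designed node, each point of the curve is defined by a nonconcave maximization. No bound is stated on the size of these curves or on the time needed to find them. We ask whether the sender's problem can be solved efficiently, and how the answer depends on the number of states.

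Several other works restrict the sender. Dughmi, Kempe and Qiang \cite{DKQ} and Gradwohl et al.\ \cite{GHHS} limit the number of signals, which amounts to a trial with no determined experiment. When the number of states is part of the input, that case is already NP-hard to approximate within any constant factor \cite[Theorem~1.5]{DKQ}. We therefore keep the number of states fixed. Ni, Shen and Tang \cite{NST} let the sender choose repeatedly from a feasible set of experiments, and study her value and when it equals the classical one; she is never forced to run an experiment. Babichenko, Talgam-Cohen and Zabarnyi \cite{BTZ} constrain the distribution of posteriors. Commitment in general extensive-form games is studied in \cite{LC,BBHMS}. To our knowledge, none of these works decides the complexity of sequential trials with a fixed number of states.

Our proofs draw on several known ideas. The change of variables in Section~\ref{sec:reduced} is that of the sequence form \cite{vS}. Paes Leme et al.\ \cite{PSSZ} also confine a backward iteration to finitely many beliefs, in a model of conversations where each step is a concave hull. The curves in a trial need not be concave, because the two outcomes of an experiment lead to different subtrees. Our approximation scheme extends the ``garbage signal'' of \cite{DKQ} to a tree and combines it with the shifting technique of Baker \cite{Baker}.

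\medskip
\noindent\textbf{Contributions:} Consider a trial with $n$ leaves, $N$ phases and $m$ actions.
\begin{enumerate}
\item For two states and arbitrary utilities, we compute the sender's optimal utility at all priors, exactly, with $O(mnN(N+\log m))$ arithmetic operations (Theorem~\ref{thm:two}). In the setting of \cite{SSS}, where $m=2$ and $n=2^N$, this is $O(n\log^2 n)$. The reason is that the threshold structure found there for two phases persists through any number of phases.
\item For the utilities of \cite{SSS}, we find exactly the priors at which a trial gives the classical persuasion value, and the trials that give it at every prior (Theorem~\ref{thm:classical}).
\item With three states, the problem is NP-complete for two actions. For three actions it has no fully polynomial-time approximation scheme (FPTAS) unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). Both statements hold on complete binary trees.
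\item For any fixed number of states, any number of actions and nonnegative sender utilities, we give a polynomial-time approximation scheme (Theorem~\ref{thm:ptas}). The guarantee is multiplicative, and the receiver's incentive constraints are not relaxed.
\end{enumerate}

\section{Problem Formulation}\label{sec:model}
There are states $\theta_1,\dots,\theta_d$ with a common prior $\pi$, and actions $\phi_1,\dots,\phi_m$. The vectors $u_s(\phi),u_r(\phi)\in\mathbb Q^d$ list the sender's and the receiver's utility from action $\phi$ in each state. Inequalities between vectors are coordinatewise, and $\circ$ is the coordinatewise product.

\subsection{Model of multi-phase trials}
A \emph{trial} is a rooted tree with $n$ leaves and height $N\ge1$, in which every internal node has two children. The tree need not be balanced. An internal node $v$ with children $a,b$ carries an experiment, given by vectors $q_a,q_b\in[0,1]^d$ that sum to the all-ones vector. In state $\theta_i$, the trial moves from $v$ to its child $c$ with probability $q_{ci}$. The experiment is \emph{trivial} if these probabilities do not depend on the state. An experiment with $k$ outcomes can be replaced by $\lceil\log_2k\rceil$ levels of binary ones \cite[Lemma~6]{SSS}.

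Each internal node is either \emph{determined}, with its experiment given in the input, or \emph{designed}. A \emph{strategy} of the sender fixes the experiments at all designed nodes before the state is drawn. The receiver knows the strategy, sees the leaf that is reached, and takes a best response, breaking ties in the sender's favor. We write $\OPT$ for the sender's optimal expected utility. The input lists the tree, the determined experiments, the utilities and the prior, with rational numbers written in binary.

\subsection{Mass vectors and the sender's optimization problem}
The \emph{mass} $z_v\in\mathbb R_+^d$ of a node lists the joint probabilities of reaching $v$ and being in each state. The systems of masses that come from strategies are exactly the nonnegative solutions of
\begin{equation}\label{eq:flow}
z_{\rt}=\pi,\qquad
\begin{cases}
z_a=q_a\circ z_v,\ \ z_b=q_b\circ z_v & \text{if $v$ is determined},\\
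z_a+z_b=z_v & \text{if $v$ is designed}.
\end{cases}
\end{equation}
Here and below, $a$ and $b$ are the children of $v$. The sender's utility is the sum of $U(z_\ell)$ over the leaves $\ell$, where
\[
U(z)=\max\{u_s(\phi)\cdot z:\ u_r(\phi)\cdot z\ge u_r(\phi')\cdot z\text{ for all }\phi'\}.
\]

\begin{lemma}\label{lem:lp}
There is an optimal strategy whose masses are rational, with bit length polynomial in the input size. In particular, deciding whether $\OPT$ is at least a given rational number is in NP.
\end{lemma}
\begin{proof}
Fix an action $\phi_\ell$ for each leaf. Maximizing $\sum_\ell u_s(\phi_\ell)\cdot z_\ell$, subject to \eqref{eq:flow} and to each $\phi_\ell$ being a best response to $z_\ell$, is a bounded linear program of polynomial size. A feasible point gives the sender at least its objective value. Every strategy is feasible, with objective equal to its utility, for the actions that it induces. Hence an optimal vertex of the best of these finitely many programs is an optimal strategy. \qed
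\end{proof}

Let $V_v(z)$ be the sender's optimal utility from the subtree of $v$ when $v$ has mass $z$. The optimum is attained by the same argument, and $V_v(\lambda z)=\lambda V_v(z)$ for $\lambda\ge0$. At a leaf $V_v=U$, and otherwise
\begin{equation}\label{eq:rec}
V_v(z)=\begin{cases}
V_a(q_a\circ z)+V_b(q_b\circ z)&\text{if $v$ is determined},\\
\max_{0\le x\le z}\ V_a(x)+V_b(z-x)&\text{if $v$ is designed}.
\end{cases}
\end{equation}

\section{Binary States in Multi-phase Trials}\label{sec:two}
In this section $d=2$ and $\pi=(p,1-p)$. We first choose coordinates in which determined experiments do not move the belief. We then show that finitely many beliefs control every designed experiment, and derive the algorithm. The section ends with a comparison with classical Bayesian persuasion.

\subsection{Reduced beliefs and thresholds}\label{sec:reduced}
Let $w_v$ be the coordinatewise product of the vectors $q_c$ over the outcomes of determined experiments on the path to $v$. Then $z_v=w_v\circ y_v$, where $y_v$ is $\pi$ times the corresponding product over designed experiments. If $y_v\ne0$, we call $t=y_{v1}/(y_{v1}+y_{v2})$ the \emph{reduced belief} at $v$. It is the belief of an observer who updates only on the designed experiments. Define
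\[
f_v(t)=V_v\bigl(w_v\circ(t,1-t)\bigr),\qquad t\in[0,1],
\]
so that $f_{\rt}(p)=\OPT$. For functions $f,g$ on $[0,1]$, put
\[
(f\star g)(t)=\sup\{\lambda f(x)+(1-\lambda)g(y):\ \lambda,x,y\in[0,1],\ \lambda x+(1-\lambda)y=t\}.
\]
We call such a triple $(\lambda,x,y)$ a \emph{split} of $t$. The operation $\star$ is the generalized concave hull of \cite[Lemma~4]{SSS}, applied here to expected utilities rather than to persuasion ratios.

A child $c$ has $w_c=q_c\circ w_v$ if $v$ is determined, and $w_c=w_v$ if $v$ is designed. So \eqref{eq:rec} and homogeneity give
\begin{equation}\label{eq:reduced}
f_v=f_a+f_b\ \text{ if $v$ is determined},\qquad f_v=f_a\star f_b\ \text{ if $v$ is designed}.
\end{equation}
A split is implemented by any experiment with $q_a\circ(t,1-t)=\lambda(x,1-x)$.

\begin{definition}
Let $T\subset[0,1]$ be a finite set containing $0$ and $1$. Its \emph{cells} are the closed intervals between consecutive points. A real function on $[0,1]$ is \emph{$T$-convex} if it is convex on every cell.
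\end{definition}
A convex function on a closed interval may jump upward at an endpoint, so a $T$-convex function may be discontinuous at points of $T$.

At a leaf $\ell$, the receiver compares the $m$ affine functions $t\mapsto u_r(\phi)\cdot(w_\ell\circ(t,1-t))$. Let $T_\ell$ consist of $0$, $1$ and the at most $m-1$ points of $(0,1)$ where their upper envelope changes slope. For any node $v$, let $T_v$ be the union of the sets $T_\ell$ over the $n_v$ leaves in its subtree. We call its elements the \emph{thresholds} of $v$. There are at most $mn_v$ cells of $T_v$.

\begin{lemma}\label{lem:leaf}
For every leaf $\ell$, the function $f_\ell$ is $T_\ell$-convex and piecewise affine, and it changes slope at no more than $m$ points outside $T_\ell$.
\end{lemma}
\begin{proof}
In the interior of a cell, the best responses are the actions whose affine function coincides with the envelope on that cell. There $f_\ell$ is the maximum of the sender's affine payoffs from these actions. They remain best responses at the endpoints, so at the endpoints $f_\ell$ is at least this maximum. Thus $f_\ell$ is convex on the cell. Each action is a best response in the interior of at most one cell, which gives the count. \qed
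\end{proof}

\subsection{The optimal signaling structure}
The next lemma shows that a designed experiment creates no new threshold. It may create new changes of slope, but these are convex, and an earlier experiment never needs to aim at them.

\begin{lemma}\label{lem:split}
Let $f$ be $S$-convex and let $g$ be $S'$-convex.
\begin{enumerate}
\item For each $t$, the number $(f\star g)(t)$ equals $f(t)$, or $g(t)$, or the value of a split with $x\in S$, $y\in S'$ and $t$ strictly between $x$ and $y$.
\item On each cell of $S\cup S'$ we have $f\star g=\max\{f,g,\beta,\beta'\}$ for two affine functions $\beta,\beta'$. In particular, $f\star g$ is $(S\cup S')$-convex.
\end{enumerate}
\end{lemma}
\begin{proof}
The values $f(t)$ and $g(t)$ are attained with $\lambda=1$ and $\lambda=0$. A split with $\lambda\in\{0,1\}$ or $x=y$ is worth at most $\max\{f(t),g(t)\}$. In any other split, $t$ is strictly between $x$ and $y$, and by symmetry we may assume $x<t<y$. The value of the split is then
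\[
g(y)+(y-t)R(x),\qquad\text{where } R(\xi)=\frac{f(\xi)-g(y)}{y-\xi}.
\]
Let $[l,r]$ be a cell of $S$ containing $x$. Put $r'=\min\{r,t\}$ and $\kappa=\max\{R(l),R(r')\}$. The function $\xi\mapsto f(\xi)-g(y)-\kappa(y-\xi)$ is convex on $[l,r']$ and nonpositive at both ends. Hence $R(x)\le\kappa$, and we can move $x$ to $l$ or to $r'$ without lowering the value. If $x$ lands on $t$, the value becomes $f(t)$. Otherwise $x\in S$ and $x<t$. Keeping this $x$, the mirror argument moves $y$ either to $t$, with value $g(t)$, or to a point of $S'$ above $t$. Only finitely many candidates remain, which proves part 1.

Now let $[l,r]$ be a cell of $S\cup S'$, and consider the nonempty sets of points
\begin{equation}\label{eq:sets}
\{(x,f(x)):x\in S,\ x\le l\}\quad\text{and}\quad\{(y,g(y)):y\in S',\ y\ge r\}.
\end{equation}
One edge of the upper convex hull of their union spans $[l,r]$. It joins a point of the first set to a point of the second, and on $[l,r]$ it lies weakly above every other such chord. Let $\beta$ be its affine function. Define $\beta'$ in the same way with $(f,S)$ and $(g,S')$ exchanged.

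For $t\in[l,r]$, both $\beta(t)$ and $\beta'(t)$ are values of splits, so $f\star g\ge\max\{f,g,\beta,\beta'\}$. Conversely, if $t$ is strictly between two points of $S\cup S'$, then the smaller is at most $l$ and the larger is at least $r$. Part 1 now gives the reverse inequality. \qed
\end{proof}

We call $\beta$ and $\beta'$ the \emph{bridges} of the cell. The following corollary is the multi-phase counterpart of \cite[Lemma~3 and Corollary~1]{SSS}.

\begin{corollary}\label{cor:structure}
Every $f_v$ is $T_v$-convex. For every prior there is an optimal strategy in which each designed experiment that is reached either has a sure outcome, or moves the reduced belief to a threshold of whichever child is entered.
\end{corollary}
\begin{proof}
A sum of a $T_a$-convex and a $T_b$-convex function is $T_v$-convex. The first claim therefore follows by induction from \eqref{eq:reduced} and Lemmas~\ref{lem:leaf} and~\ref{lem:split}. For the second, choose the splits from the root downward using part 1 of Lemma~\ref{lem:split}. \qed
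\end{proof}

\subsection{An exact dynamic program}
Algorithm~\ref{alg:dp} stores each $f_v$ as a sorted list of breakpoints that includes $T_v$. It keeps the value at each breakpoint and the affine piece on each open interval between them.

\begin{algorithm}[t]
\caption{Exact backward iteration for two states}\label{alg:dp}
\DontPrintSemicolon
\KwIn{A two-state trial and the utilities}
\KwOut{The sender's optimal utility as a function of the prior}
\textbf{1.} Compute all $w_v$, and compute $T_\ell$ and $f_\ell$ for each leaf $\ell$.\;
\textbf{2.} \ForEach{internal node $v$, children first}{
Merge $T_a$ and $T_b$ into $T_v$.\;
If $v$ is determined, set $f_v=f_a+f_b$.\;
If $v$ is designed, find and store the bridges of each cell of $T_v$, and set $f_v=\max\{f_a,f_b,\beta,\beta'\}$ on that cell.\;}
\textbf{3.} Return $f_{\rt}$.\;
\end{algorithm}

\begin{theorem}\label{thm:two}
With two states and arbitrary utilities, the sender's optimal utility is a piecewise affine function of the prior with $O(mnN)$ pieces. Algorithm~\ref{alg:dp} computes it with $O(mnN(N+\log m))$ arithmetic operations and comparisons, on rational numbers of polynomial bit length. Afterwards, an optimal strategy for any given prior can be found with $O(n\log(mn))$ operations.
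\end{theorem}
\begin{proof}
The algorithm is correct by \eqref{eq:reduced}, Lemma~\ref{lem:split} and Corollary~\ref{cor:structure}.

\emph{Number of pieces.} Let $e_v$ count the points outside $T_v$ where $f_v$ changes slope. At a leaf $e_v\le m$, and at a determined node $e_v\le e_a+e_b$. Let $v$ be designed, and suppose that $f_a$ and $f_b$ change slope $i$ and $j$ times in the interior of a cell of $T_v$. They are convex there, so on that interior $f_v$ is a maximum of $(i+1)+(j+1)+2$ affine functions. It thus changes slope at most $i+j+3$ times. Summing over cells gives $e_v\le e_a+e_b+3mn_v$. Each leaf lies in at most $N+1$ subtrees, so $e_v\le3mn_v(N+1)$. Hence $f_v$ has $O(mn_vN)$ pieces.

\emph{Operations.} A leaf takes $O(m\log m)$ operations. Sums and maxima of a constant number of sorted piecewise affine functions take linear time. To find the bridges at $v$, sweep the cells from left to right and keep the upper hulls of the two sets in \eqref{eq:sets} in arrays. The first hull is maintained by a Graham scan. The second is maintained by first scanning from right to left and then undoing those steps. This takes $O(mn_v)$ operations in total. The common upper tangent of two upper hulls with at most $k$ vertices, stored in order and separated by a vertical line, can be found with $O(\log k)$ operations \cite{OvL}. Node $v$ therefore costs $O(mn_v(N+\log(mn)))$. The bound follows from $\sum_vn_v\le n(N+1)$ and $\log_2n\le N$.

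\emph{Bit length.} Let $D$ be the product of the following integers: the denominators of the coefficients of all functions $t\mapsto u_s(\phi)\cdot(w_\ell\circ(t,1-t))$, the denominators of the points of $T_{\rt}$, and the numerators of all positive differences of these points. Then $D$ has polynomial bit length.

We claim that if the subtree of $v$ has height $j$, then the coefficients of the pieces of $f_v$ and its values on $T_{\rt}$ lie in $D^{-2j-2}\mathbb Z$. This holds at leaves and is preserved by sums and maxima. A bridge has slope $(f_b(y)-f_a(x))/(y-x)$ with $x,y\in T_{\rt}$, which costs one more factor $D$. Its values on $T_{\rt}$, including the intercept at $0$, cost a second. This proves the claim.

With $\bar u$ the largest absolute sender utility, we have $|f_v|\le\bar u$, so every bridge has slope at most $2\bar uD$ in absolute value. Each piece is a sum of at most $n$ leaf pieces and bridges, and each breakpoint outside $T_v$ is the intersection of two pieces. All these numbers therefore have polynomial bit length.

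\emph{The strategy.} Start at the root with $t=p$. A determined node passes $t$ to both children. At a designed node, use binary search to compare $f_a(t)$, $f_b(t)$ and the two stored bridges, and implement the best of these splits. Experiments that are not reached are chosen arbitrarily. \qed
\end{proof}

\subsection{Comparison with classical Bayesian persuasion}
In this subsection we use the utilities of \cite{SSS}: the receiver gets $1$ for taking $\phi_i$ in state $\theta_i$, the sender gets $1$ whenever he takes $\phi_1$, and all other utilities are $0$. Thus $U(x,y)=(x+y)\mathbf 1[x\ge y]$, and the classical value is $\min\{2p,1\}$ \cite{KG}. Summing over leaves shows that $V_v(x,y)\le\min\{2x,x+y\}$. Moreover, $U(x,y)=2x$ exactly when $x=0$ or $x=y$.

Define a set $Z_v\subset(0,\infty)$ and a number $\sigma_v$ for each node, as follows.
\begin{itemize}
\item At a leaf, $Z_v=\{1\}$ and $\sigma_v=1$.
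\item At a designed node, $Z_v=(0,\max(Z_a\cup Z_b)]$ and $\sigma_v=\max\{\sigma_a,\sigma_b\}$. If $Z_a$ and $Z_b$ are both empty, so is $Z_v$.
\item At a determined node, with $c$ ranging over the children and $0\cdot Z_c$ read as $\emptyset$,
\[
Z_v=\bigcap_{c:\,q_{c1}>0}\frac{q_{c2}}{q_{c1}}\,Z_c,\qquad \sigma_v=\min_{c:\,q_{c2}>0}\frac{q_{c1}}{q_{c2}}\,\sigma_c.
\]
\end{itemize}
Each $Z_v$ is empty, a single point, or an interval $(0,\rho]$. The whole recursion therefore takes $O(n)$ operations.

\begin{definition}
A \emph{route} is a subtree that contains the root, exactly one child of each of its designed nodes, and exactly those children $c$ of its determined nodes that have $q_c\neq0$.
\end{definition}

\begin{theorem}\label{thm:classical}
For two states and the utilities above, the following hold.
\begin{enumerate}
\item If $0<p\le\frac12$, then $\OPT=2p$ if and only if $p/(1-p)\in Z_{\rt}$. If $p\ge\frac12$, then $\OPT=1$ if and only if $1-p\le\sigma_{\rt}\,p$.
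\item $\OPT=\min\{2p,1\}$ at every prior if and only if there is a route on which all determined experiments are trivial and every root-to-leaf path contains a designed node.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, we show by induction that
\begin{align*}
V_v(x,y)=2x&\iff x=0,\text{ or }y>0\text{ and }x/y\in Z_v,\\
V_v(x,y)=x+y&\iff y\le\sigma_vx.
\end{align*}
Both statements hold at leaves. Both upper bounds are linear, so a division of the mass attains one of them exactly when both children attain it. At a determined node, substituting the children's masses $(q_{c1}x,q_{c2}y)$ gives the claim.

Let $v$ be designed and $x>0$. If $V_v(x,y)=2x$, then some $Z_c$ is nonempty, and both children have $x_c\le\rho y_c$ for $\rho=\max(Z_a\cup Z_b)$. So $x\le\rho y$. Conversely, if $x\le\rho y$, send $(x,x/\rho)$ to a child whose set contains $\rho$, and send $(0,y-x/\rho)$ to the other. For the second statement, adding the inequalities $y_c\le\sigma_cx_c$ gives $y\le\sigma_vx$. Conversely, send everything to the child with the larger $\sigma_c$.

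For part 2, suppose that such a route exists. If $p\ge\frac12$, the sender follows it surely, and every posterior equals $p$. If $p<\frac12$, the first designed node on each path of the route has a mass $(x,y)$ with $x<y$. She sends $(x,x)$ along the route and $(0,y-x)$ to the other child, and follows the route thereafter. Every leaf then has $x=0$ or $x=y$, so she gets $2p$.

Conversely, take a strategy with utility $1$ at $p=\frac12$. Every leaf has $x\ge y$, and the totals of $x$ and $y$ agree. Hence $x=y$ at every leaf, and so at every node. Form a route by choosing a child of nonzero mass at each designed node. All its nodes have $x=y>0$, so its determined experiments are trivial. Suppose that one of its root-to-leaf paths has no designed node. At any prior $p\in(0,\frac12)$, every strategy reaches that leaf with positive probability and posterior $p$. There $U(x,y)=0<2x$, so $\OPT<2p$. \qed
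\end{proof}

The sufficient condition of \cite[Lemma~7]{SSS} restricts the sibling of every nontrivial determined experiment in a pruned tree. Theorem~\ref{thm:classical} shows that a single route is all that matters, and the rest of the tree may be arbitrary.

\section{Non-binary States in Multi-phase Trials}\label{sec:many}
With three states, two beliefs span a line that can cross a boundary between the receiver's actions at a new point. Designed experiments can therefore create new critical beliefs. We first use this to encode sums of numbers, and then show that a small loss of utility removes the difficulty.

\subsection{Hardness with three states}\label{sec:hard}
We use two fixed games, both with a state-independent sender utility.
\begin{itemize}
\item In the \emph{two-action game}, the receiver gets $1$ for $\phi_1$ in states $\theta_1,\theta_2$, gets $1$ for $\phi_2$ in state $\theta_3$, and gets $0$ otherwise. The sender gets $1$ from $\phi_1$ and $0$ from $\phi_2$.
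\item In the \emph{three-action game}, the receiver also has an action $\phi_3$ that gives him $\frac12$ in every state. The sender gets $1$ from $\phi_3$ and $0$ from the other actions. Here $\phi_3$ is taken only at ties, so this game relies on the model's tie-breaking rule.
\end{itemize}

\begin{theorem}\label{thm:hard}
Consider three-state trials on complete binary trees.
\begin{enumerate}
\item In the two-action game, deciding whether $\OPT$ is at least a given rational number is NP-complete.
\item In the three-action game, $\OPT$ has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

The reduction is built from subtrials that check the ratio of two coordinates of a mass $z=(z_1,z_2,z_3)$.

\begin{lemma}\label{lem:audit}
Fix either game, an integer $W\ge2$ and $i\in\{1,2\}$. There is a linear function $\Lambda_i$ such that for all rational $1\le A\le B\le W-1$ we can construct, in polynomial time, a fully determined trial $\mathrm{Audit}(i,A,B)$ of height at most $3$ with the following property. At mass $z$, it gives the sender at most $\Lambda_i(z)$, with equality if and only if $z_i\in\{Az_3,Bz_3\}$. In the three-action game, $\Lambda_i(z)=(z_i+z_3)/W$, and she gets $0$ whenever equality fails.
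\end{lemma}
\begin{proof}
For $c\in[1,\infty]$, let \emph{test $c$} be the experiment that is passed with probability $1$ in state $\theta_3$, with probability $1/c$ in state $\theta_i$, and with probability $0$ in the remaining state. An audit uses at most two levels of trivial experiments to select one test at random, runs it, and stops.

\emph{Two actions.} A failed test excludes $\theta_3$ and leads to $\phi_1$. The mass on which the receiver takes $\phi_2$ after test $c$ is therefore
\[
R_c=(z_3+z_i/c)\,\mathbf 1[z_i<cz_3]\quad(c<\infty),\qquad R_\infty=z_3.
\]
Let $\gamma=(B-A)/(1+A/B)$, so that $0\le\gamma\le B$. Select the tests $A$, $B$ and $\infty$ with weights $W+B-\gamma$, $\gamma$ and $W-B$, which sum to $2W$. We claim that
\begin{equation}\label{eq:audit}
(W+B-\gamma)R_A+\gamma R_B\ \ge\ Bz_3-z_i,
\end{equation}
with equality exactly when $z_i\in\{Az_3,Bz_3\}$. There are three cases.
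\begin{itemize}
\item If $z_i\ge Bz_3$, the left side is $0$, and equality means $z_i=Bz_3$.
\item If $Az_3\le z_i<Bz_3$, the left side is $\gamma(z_3+z_i/B)\ge(B-A)z_3\ge Bz_3-z_i$, and equality means $z_i=Az_3$.
\item If $z_i<Az_3$, then $z_3>0$, and the left side is at least $Wz_3>Bz_3$.
\end{itemize}
Adding $(W-B)R_\infty$ to \eqref{eq:audit} and dividing by $2W$ proves the lemma with
\[
\Lambda_i(z)=z_1+z_2+z_3-\frac{Wz_3-z_i}{2W}.
\]

\emph{Three actions.} Here $U(z)=2z_3\mathbf 1[z_1+z_2=z_3]$. So a test $c<\infty$ gives $2z_3\mathbf 1[z_i=cz_3]$, and test $\infty$ gives $0$. Select each distinct $c\in\{A,B\}$ with probability $(1+c)/(2W)$, and test $\infty$ with the remaining probability. The sender gets $(z_i+z_3)/W$ if $z_i\in\{Az_3,Bz_3\}$. Otherwise she gets $0$, while $z_i+z_3>0$. \qed
\end{proof}

We say that an audit is \emph{matched} when equality holds in Lemma~\ref{lem:audit}. The bound $\Lambda_i$ does not depend on $A$ and $B$, so the sender cannot raise its total by moving mass among audits of the same coordinate.

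\begin{proof}[of Theorem~\ref{thm:hard}]
Membership in NP is Lemma~\ref{lem:lp}. We reduce from the NP-complete problem \textsc{Partition} \cite{Karp}: given nonnegative integers, can signs be attached to them so that the sum is zero? After adding zeros and scaling, we have $k=2^h$ rational numbers $\alpha_\omega\in[0,1]$, indexed by the strings $\omega\in\{0,1\}^h$, with $h\ge1$. Put
\[
W=2h+4,\qquad \pi=\frac{(2,\ h+1,\ 1)}{h+4}.
\]
Give each binary string $\omega$ of length at most $h$ a label $t_\omega\in[1,2h+1]$. The empty string has label $h+1$, and $t_{\omega0}=t_\omega-1$, $t_{\omega1}=t_\omega+1$.

The subtrial $M_\omega$ starts with a determined fair coin. Heads leads to the \emph{label audit} $\mathrm{Audit}(2,t_\omega,t_\omega)$. If $|\omega|<h$, tails leads to a designed node with children $M_{\omega0}$ and $M_{\omega1}$. If $|\omega|=h$, tails leads to the \emph{item audit} $\mathrm{Audit}(1,2-\alpha_\omega,2+\alpha_\omega)$. The whole trial is the subtrial of the empty string, and its height is at most $2h+4$. Adding fair coins below the leaves changes no utility and makes it a complete binary tree with $16k^2$ leaves.

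Let $z^\omega$ be the mass entering $M_\omega$. Under any strategy, $\sum_{|\omega|=j}z^\omega=2^{-j}\pi$. By Lemma~\ref{lem:audit}, the sender gets at most
\[
\Xi=\sum_{j=0}^h2^{-j-1}\Lambda_2(\pi)+2^{-h-1}\Lambda_1(\pi),
\]
with equality exactly when every audit is matched.

Suppose that the label audits of $\omega$, $\omega0$ and $\omega1$ are matched. Since $z^{\omega0}+z^{\omega1}=z^\omega/2$, comparing second coordinates gives
\[
(t_\omega-1)z_3^{\omega0}+(t_\omega+1)z_3^{\omega1}=t_\omega\,(z_3^{\omega0}+z_3^{\omega1}).
\]
Hence $z_3^{\omega0}=z_3^{\omega1}=z_3^\omega/4$. So if the label audits of all strings of length at most $j$ are matched, then
\begin{equation}\label{eq:equal}
z_3^\omega=4^{-j}\pi_3\qquad\text{whenever }|\omega|=j.
\end{equation}
If every audit is matched, it follows that $z_1^\omega=(2\pm\alpha_\omega)4^{-h}\pi_3$ for $|\omega|=h$. These numbers sum to $2^{-h}\pi_1=2k\cdot4^{-h}\pi_3$, so the signs solve \textsc{Partition}.

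Conversely, take signs that solve \textsc{Partition}. Let $s_\omega$ be the average of the corresponding numbers $2\pm\alpha_{\omega'}$ over the strings $\omega'\in\{0,1\}^h$ that extend $\omega$. The masses $z^\omega=4^{-|\omega|}\pi_3\,(s_\omega,t_\omega,1)$ start at $\pi$, satisfy $z^{\omega0}+z^{\omega1}=z^\omega/2$, and match every audit. Thus, in both games, $\OPT\ge\Xi$ if and only if the instance has a solution. This proves part 1.

For part 2, consider a strategy in the three-action game that leaves some audit unmatched. Its shortfall from $\Xi$ is the sum of the bounds $\Lambda_i$ at the unmatched audits. If all label audits are matched, then by \eqref{eq:equal} an unmatched item audit costs at least $4^{-h}\pi_3/(2W)$.

Otherwise, let $\omega$ be a shortest string whose label audit is unmatched. It is not the empty string, by the choice of $\pi$. Let $\omega'$ be its sibling, and let $\hat z=z^\omega+z^{\omega'}$ be the mass of the designed node above them. By \eqref{eq:equal}, $\hat z_3\ge2\cdot4^{-h}\pi_3$. If the label audit of $\omega'$ is also unmatched, the two together cost at least $\hat z_3/(2W)$. If it is matched, then
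\[
|z_2^\omega-t_{\omega'}z_3^\omega|=|\hat z_2-t_{\omega'}\hat z_3|=\hat z_3,
\]
because the parent's label audit is matched and its label differs from $t_{\omega'}$ by one. Hence $z_2^\omega+z_3^\omega\ge\hat z_3/W$, and the label audit of $\omega$ costs at least $\hat z_3/(2W^2)$.

In every case the shortfall is at least $4^{-h}\pi_3/W^2\ge1/(k^2W^3)$. Since $\OPT\le1$, an FPTAS run with accuracy $1/(3k^2W^3)$ would decide \textsc{Partition} in polynomial time. \qed
\end{proof}

\subsection{An approximation scheme for a fixed number of states}\label{sec:ptas}
\begin{theorem}\label{thm:ptas}
Fix the number of states $d$, and suppose that the sender's utilities are nonnegative. For every $\varepsilon\in(0,1)$, a strategy that gives the sender at least $(1-\varepsilon)\OPT$ can be computed deterministically in time $I^{2^{O(1/\varepsilon)}}$. Here $I$ is the input size, and the implied constant depends only on $d$.
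\end{theorem}

Rounding the masses to a grid does not by itself prove this. An arbitrarily small error can change the receiver's action, and the sender cannot make unwanted mass disappear. We instead send all rounding errors to a set of marked leaves and give up the utility of those leaves. Each designed node lets the sender steer an error away from one of its two subtrees, so little is given up if rounding is done rarely. Between two roundings we optimize exactly.

We may assume that $1/\varepsilon$ is an integer. By Lemma~\ref{lem:lp}, we can compute a polynomially bounded integer $L$ such that some optimal system of masses $z^*$ has all its nonzero coordinates at least $2^{-L}$. Put $K=4/\varepsilon$ and $\delta=\varepsilon/(2N)$, and let
\[
G=\{0\}\cup\{(1-\delta)^j:\ j=0,1,\dots,\ (1-\delta)^j\ge2^{-L-1}\}.
\]
This grid has $O(LN/\varepsilon)$ points.

The \emph{level} of a node is the number of designed nodes strictly above it. Given a \emph{shift} $s\in\{0,\dots,K-1\}$, a node is a \emph{checkpoint} if its parent is designed and its level is congruent to $s$ modulo $K$.

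\begin{definition}\label{def:plan}
A \emph{plan} for the shift $s$ gives each node an arriving vector $z_v\ge0$ and a retained vector $z'_v\ge0$, and marks some nodes, subject to the following rules.
\begin{enumerate}
\item $z_{\rt}=\pi$. If $v$ is determined, then $z_c=q_c\circ z'_v$ for each child $c$. If $v$ is designed, then $z_a+z_b=z'_v$.
\item Each checkpoint $v$ is marked and has $z'_v\le g\le z_v$ for some $g\in G^d$. Every other node has $z'_v=z_v$.
\item Both children of a marked determined node are marked. At least one child of a marked designed node is marked.
\end{enumerate}
The \emph{value} of the plan is the sum of $U(z'_\ell)$ over the unmarked leaves.
\end{definition}

\begin{lemma}\label{lem:sound}
From any plan we can compute, in polynomial time, a strategy whose utility is at least the value of the plan.
\end{lemma}
\begin{proof}
Define surplus vectors $e_v\ge0$ from the root downward, starting with $e_{\rt}=0$. A child $c$ of a determined node $v$ is never a checkpoint, and we set $e_c=q_c\circ e_v$. Each child $c$ of a designed node $v$ receives $z_c-z'_c$, and if $v$ is marked, one marked child also receives $e_v$. By induction, $e_v=0$ at every unmarked node, and the vectors $z'_v+e_v$ satisfy \eqref{eq:flow}. In this strategy each unmarked leaf has mass exactly $z'_\ell$, and the marked leaves contribute a nonnegative amount. \qed
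\end{proof}

\begin{lemma}\label{lem:complete}
For some shift, there is a plan of value at least $(1-\varepsilon)\OPT$.
\end{lemma}
\begin{proof}
Choose $s$ uniformly at random. Let $k(v)\le N$ be the number of checkpoints on the path from the root to $v$, including $v$. Set $z'_v=(1-\delta)^{k(v)}z^*_v$, and define $z_v$ by rule 1. Then $z'_v=(1-\delta)z_v$ at checkpoints, and $z'_v=z_v$ elsewhere. Note that $(1-\delta)^N\ge1-\varepsilon/2\ge\frac12$. So for each nonzero coordinate $i$ at a checkpoint, the interval $[z'_{vi},z_{vi}]$ lies in $[2^{-L-1},1]$ and contains a power of $1-\delta$. The grid point required by rule 2 therefore exists.

Let each designed node point to one of its children, uniformly and independently. Mark the checkpoints, and pass marks down to both children of a determined node and to the chosen child of a designed node. This gives a plan.

Consider a leaf $\ell$ of level $j$. If its path has no checkpoint, it is unmarked. Otherwise, the part of the path that starts at the last checkpoint contains $(j-s)\bmod K$ designed nodes, and $\ell$ is marked exactly when all of them point toward $\ell$. Hence
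\[
\mathbb P(\ell\text{ is marked})\le\frac1K\sum_{i=0}^{K-1}2^{-i}\le\frac\varepsilon2.
\]
Since $z'_\ell$ is a scalar multiple of $z^*_\ell$, we always have $U(z'_\ell)\ge(1-\varepsilon/2)U(z^*_\ell)\ge0$. The expected value of the plan is thus at least $(1-\varepsilon/2)^2\OPT\ge(1-\varepsilon)\OPT$. \qed
\end{proof}

It remains to find a best plan. A \emph{list} for a function $F$ on $[0,1]^d$ is a finite family of pairs $(P_j,\psi_j)$ such that
\[
F(z)=\max\{\psi_j(z):z\in P_j\}.
\]
Here each $\psi_j$ is a rational affine function, and the $P_j\subseteq[0,1]^d$ are closed rational polytopes, given by inequalities, that cover the cube. The \emph{size} of a list is its bit length. For example, $U$ has a list with one pair per action.

\begin{lemma}\label{lem:lists}
For fixed $d$, a list for each of the following functions can be computed from lists for the $F_i$ in time polynomial in the total size of the data:
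\begin{enumerate}
\item $\max\{F_1,F_2\}$;
\item $(F_1\oplus F_2)(z)=\max_{0\le x\le z}F_1(x)+F_2(z-x)$;
\item $\sum_{i=1}^kF_i(w_i\circ z)$, for any $k$ and any rational vectors $w_i\in[0,1]^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first function, concatenate the lists.

For the second, take a pair $(P,\psi)$ of the first list and a pair $(P',\psi')$ of the second, and consider the system
\[
z\in[0,1]^d,\quad x\in P,\quad z-x\in P',\quad \eta\le\psi(x)+\psi'(z-x).
\]
Skip it if it is infeasible. Otherwise, eliminate the $d$ variables $x$ by Fourier--Motzkin elimination, which takes polynomial time for fixed $d$. The variable $\eta$ is bounded above and is never bounded below, so the result has the form $z\in Q$, $\eta\le\min_r\chi_r(z)$, with affine $\chi_r$. For each $r$, output $\chi_r$ together with the part of $Q$ on which it attains the minimum. Doing this for all choices of the two pairs gives a list.

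For the third, substitute $w_i\circ z$ into the list for $F_i$ and intersect its polyhedra with the cube. Form the arrangement of all hyperplanes that define these polytopes, and all hyperplanes on which two of the affine functions agree. In fixed dimension, an arrangement has polynomially many faces, and they can be enumerated in polynomial time \cite{EOS}. On a relatively open face inside the cube, membership in each polytope and the order of the affine functions are constant. So each summand is given there by a single pair. Output the closure of the face with the sum of these affine functions. This sum is exact on the face. On the closure it is at most the true value, because the polytopes are closed. The output is therefore a list for the required function. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ptas}]
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it suffices to compute a plan of maximum value for each of the $K$ shifts. Fix a shift.

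Let $Y_v^i(z)$ be the best value in the subtree of $v$ when the retained vector at $v$ is $z$ and rule 2 is not imposed at $v$ itself. The index $i=1$ requires $v$ to be marked, and $i=0$ makes no requirement. Let $X_v^i(z)$ be the corresponding best value when $z$ is the arriving vector and rule 2 is imposed at $v$. We need $X^0_{\rt}(\pi)$. An unnecessary mark never helps, since $U\ge0$. Definition~\ref{def:plan} therefore gives
\begin{align*}
&\text{leaf:}&& Y_v^0=U,\qquad Y_v^1=0;\\
&\text{determined:}&& Y_v^i(z)=X_a^i(q_a\circ z)+X_b^i(q_b\circ z);\\
&\text{designed:}&& Y_v^0=X_a^0\oplus X_b^0,\qquad Y_v^1=\max\{X_a^1\oplus X_b^0,\ X_a^0\oplus X_b^1\}.
\end{align*}
If $v$ is not a checkpoint, then $X_v^i=Y_v^i$. At a checkpoint,
\begin{equation}\label{eq:check}
X_v^0(z)=X_v^1(z)=\max_{g\in G^d,\ g\le z}\mu_v(g),\qquad \mu_v(g)=\max_{0\le z'\le g}Y_v^1(z').
\end{equation}

We compute lists from the leaves upward. Each maximal connected set of determined nodes is processed in one step: unfolding the recursion expresses the function $Y^i$ of its top node as a single sum of the third kind in Lemma~\ref{lem:lists}. At a checkpoint, we find each $\mu_v(g)$ by solving one linear program per pair in the list for $Y_v^1$, and we store a maximizer.

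The size of the lists is reset at each checkpoint. Indeed, \eqref{eq:check} gives a list of $|G|^d$ boxes $\{z\in[0,1]^d:z\ge g\}$, each with the constant $\mu_v(g)$. Fix the marks, grid points and receiver actions in a best plan for the subtree. Then $\mu_v(g)$ is the optimum of a linear program in the remaining variables, as in Lemma~\ref{lem:lp}. In lowest terms, its bit length is thus bounded by one polynomial in $I/\varepsilon$, however many checkpoints lie below $v$.

A path from the root or from a checkpoint to the next checkpoint or leaf meets at most $K$ designed nodes and at most $K+1$ maximal sets of determined nodes. So every list is obtained from lists of size polynomial in $I/\varepsilon$ by operations of Lemma~\ref{lem:lists} nested to depth $O(K)$. Each operation has at most $n$ arguments. If they have size at most $S$, it takes time at most $(IS)^C$, where $C$ depends only on $d$. All lists are therefore computed in time $I^{2^{O(K)}}$.

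Finally, recover a best plan from the root downward. At a designed node, find the best split and marking by solving a linear program for each choice of one pair from each child's list. At a checkpoint, take the best $g$ and its stored maximizer. Since the retained vector restarts from a stored one at every checkpoint, the same bound holds for the time and bit lengths of this pass. \qed
\end{proof}

By Theorem~\ref{thm:hard}, this scheme cannot be made fully polynomial for any $d\ge3$ unless $\mathrm P=\mathrm{NP}$. We do not know whether the dependence of its exponent on $\varepsilon$ can be reduced, or whether the case of three states and two actions has an FPTAS.

\end{document}
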